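# Bilevel Selection of Multi-Class Traffic Equilibria: A Polynomial versus #P-Hard Dichotomy for Regular Route-Flow Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic equilibrium conditions seldom determine route flows. Bilevel models remove the ambiguity by minimising a strictly convex criterion $\sum_p\varphi(f_p)$ over all equilibria, but a network may have exponentially many routes. This paper classifies the *regular* criteria, those for which $\varphi''$ is positive and analytic with a power-type expansion at zero, by the cost of this minimisation. Total demand is at most one, and the equilibria are described by a rational polytope of link flows on acyclic subnetworks, as happens for affine travel times. If $\varphi'(0+)=-\infty$ and $\varphi'$ is efficiently computable, the selected equilibrium can be found, in compact form and to $b$ bits, in time polynomial in $b$ and the size of the network data. If $\varphi'(0+)$ is finite, it is #P-hard to find the flow of one class on one link even to within $1/200$, for two classes with affine travel times and class-specific link access. It is also #P-hard to find one route flow to a prescribed number of bits for a single class on a chain of parallel pairs. Hence, unless #P problems are solvable in polynomial time, a regular and efficiently computable criterion is tractable exactly when it always uses every route that some equilibrium uses.

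*Key words and phrases.* Bilevel variational inequalities, multi-class traffic equilibrium, route flow selection, generalised entropy, counting complexity.

## 1. Introduction

### 1.1. Background.

Wardrop's principle fixes the total flow on every congestible link. It usually leaves open which routes, and which classes of travellers, make up that flow. Assessments of equity, emissions and revenue depend on this information, so a planner has to choose among the equilibria.

Alakoya, Moutari, Mewomo and Adeniran [2] model the choice as a bilevel split variational inequality. Their upper-level operators are Lipschitz and strongly monotone, and in their traffic model these operators act on route flows. Their experiments have three or four routes, and they name large networks as a direction for further work.

The obstacle to that programme is the number of routes. A chain of $n$ pairs of parallel links has $2^n$ of them, so an iteration in route space cannot even be stored. The natural question is therefore:

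> Which upper-level criteria can be optimised in time polynomial in the size of the network?

One might expect the Euclidean norm to be the easiest criterion, or Shannon entropy to be the only easy one. Both guesses are wrong. Among regular criteria, the answer depends only on whether the slope at zero flow is finite.

### 1.2. Literature Review.

Rossi, McNeil and Hendrickson [19] proposed maximum entropy as a selection rule. Bar-Gera and Boyce [4] and Bar-Gera [3] developed it for large networks, and the requirement that no equilibrium route be left unused comes from this line of work. Lu and Nie [17] studied the stability of selected route flows. See [6] and [7, §5.2.2] for further background.

Entropy is tractable for an algebraic reason. Its optimal route flows are products of link weights, and the objective can be rewritten in link variables [1]. Singh and Vishnoi [20] and Straszak and Vishnoi [21] showed more generally that maximum-entropy distributions can be computed from counting oracles. These are the closest positive results. They rely on the product form, which other criteria lack.

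On the negative side, finding a multi-class equilibrium with class-specific affine slopes is PPAD-complete [15], and finding route decompositions that are fairest in travel time is NP-hard [5]. In the present paper the lower level is easy and the upper level is strictly convex, so the difficulty has a different source. I am not aware of an earlier complexity classification of strictly convex route-flow criteria.

Several ingredients are borrowed. The use of duality with the ellipsoid method follows [20]. Recovering a partition function from an oracle for the inverse problem follows [8, 18, 20]. The #P-hardness of sums of truncated powers is in the spirit of [9, 12]. Using one commodity to equalise flows of another is due to Itai [13]. That analytic functions admit efficient high-precision computation is a standard theme [14].

### 1.3. Contribution of this Paper.

Throughout, total demand is at most one and hardness refers to polynomial-time Turing reductions.

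1. A polynomial algorithm is given for every regular criterion with infinite slope at zero and computable derivative (Theorem 4.6). The equilibrium set may be any rational polytope of class link flows on acyclic subnetworks. Class weights and a convex quadratic policy term are allowed. This covers the analytic centre and the Tsallis entropies of rational order in $(0,1)$.
2. Every regular criterion with finite slope at zero is shown to be #P-hard. One class on a chain suffices at high precision (Theorem 4.7). Two classes suffice at constant precision, if class-specific access and constant-time links are allowed (Theorem 4.8).
3. These results give a dichotomy (Theorem 4.9). The static traffic model of [2] lies on its hard side (Theorem 5.2).

The algorithm rests on one observation: routes with the same longest link have comparable lengths. On each such group the optimal flow is very nearly a polynomial in the length, and polynomials can be summed over routes by dynamic programming.

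Section 2 collects tools and Section 3 states the problem. Section 4 contains the algorithm and the lower bounds. Sections 5 and 6 give applications and examples, and Section 7 concludes.

## 2. Tool Box

"Size" means binary encoding length. To compute a number *to $b$ bits* is to compute it with absolute error at most $2^{-b}$. The criterion $\varphi$ is always fixed, and constants may depend on it.

**Definition 2.1.** A function $\varphi:(0,1]\to\mathbb R$ is called

(i) *regular of order* $\alpha\in\mathbb Q$, if $\varphi''$ is positive and real-analytic on an open interval containing $(0,1]$, and
$$\varphi''(s)=s^{-\alpha}\,\omega(s^{1/k})\quad\text{for small }s>0,$$
where $k\in\mathbb N$ and $\omega$ is analytic at $0$ with $\omega(0)>0$;

(ii) *steep*, if $\varphi'(0+)=-\infty$;

(iii) *computable*, if $\varphi'(s)$ can be computed to $b$ bits in time polynomial in $b$ and the size of the rational number $s$.

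Set $\varphi(0)=\varphi(0+)\in(-\infty,+\infty]$. A regular criterion is steep exactly when $\alpha\ge1$.

**Lemma 2.2.** [11, §4.3] *Let $D$ be concave and $\Lambda$-Lipschitz on a full-dimensional rational polytope $K$. Given an oracle for $D$ to any requested number of bits, a rational $2^{-b}$-maximiser can be found in oracle time polynomial in $b$, $\log(2+\Lambda)$ and the size of $K$.*

This is weak optimisation from weak membership, applied to a truncated hypograph of $D$.

**Lemma 2.3.** [16] *A rational convex quadratic function can be minimised exactly over a rational polytope in polynomial time.*

**Lemma 2.4.** [22, Theorem 8.2] *Let $I$ be a compact interval and $0<\gamma<1$. Suppose $\psi$ is holomorphic with $|\psi|\le M$ within distance $\gamma|I|$ of $I$. Then its Chebyshev interpolant of degree $j$ has uniform error at most $4M\gamma^{-1}(1+\gamma)^{-j}$ on $I$.*

Consequently, if $I$ is rational and $\psi$ can be evaluated in polynomial time, a rational polynomial within $2^{-b}$ of $\psi$ on $I$ can be found in time polynomial in $b$, $1/\gamma$, $\log(2+M)$ and the size of $I$.

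**Lemma 2.5.** *Let $q>1$ and $\bar q=\max\{q,2\}$. If $f^0$ minimises $\sum_pf_p^q$ over a convex subset of $[0,1]^{\mathcal P}$, then every $f$ in that set satisfies*
$$c_q\|f-f^0\|_\infty^{\bar q}\le\sum_pf_p^q-\sum_p(f^0_p)^q,$$
*where $c_q>0$ depends only on $q$.*

*Proof.* For $s,t\in[0,1]$, the quantity $t^q-s^q-qs^{q-1}(t-s)$ is at least $\frac12q(q-1)|t-s|^2$ if $q\le2$, and at least $|t-s|^q$ if $q\ge2$. Sum over the coordinates and use first-order optimality. □

**Lemma 2.6.** *Fix a rational $r>1$. For positive integers $w_1,\dots,w_n,T$, put*
$$Z(w,T)=\sum_{s\in\{0,1\}^n}(T-w\cdot s)_+^{\,r}.$$
*It is #P-hard to compute $Z$ to within a sufficiently small additive constant.*

*Proof.* Counting the solutions of $w\cdot s=W$ is #P-hard. Indeed, in a graph with $n$ edges and numbered vertices, give the edge $uv$ the weight $(n+1)^u+(n+1)^v$, and take $W=\sum_v(n+1)^v$. The solutions are the perfect matchings, which are #P-hard to count [23].

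Let $l=\lceil r\rceil+1$, let $L>2l$ be an integer, and consider
$$\sum_{i=0}^l(-1)^i\binom li Z(Lw,\,LW+1-i).$$
A vector $s$ contributes $1$ if $w\cdot s=W$, and $0$ if $w\cdot s>W$. Otherwise it contributes an $l$-th difference of $u\mapsto u^r$ at points larger than $L/2$, which is $O(L^{r-l})=O(1/L)$. If $L$ is a large constant multiple of $2^n$, the sum is within $1/4$ of the number of solutions. Errors of $2^{-l-3}$ in $Z$ therefore still determine that number. □

## 3. Problem Formulation

### 3.1. Lower-Level Constraints.

Class $i$ has a rational demand $d_i>0$, where $\sum_id_i\le1$. It travels from its origin to its destination in an acyclic subnetwork $G_i$.

Let $E$ be the set of pairs (class, link available to it), and let $m=|E|$. Let $\mathcal P$ be the set of pairs (class, route), so that $|\mathcal P|\le2^m$. A route flow $f\in\mathbb R_+^{\mathcal P}$ induces class link flows $\Delta f\in\mathbb R_+^E$. The total flow on link $a$ is denoted by $x_a$.

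The lower-level solution set is
$$\Psi=\{f\in\mathbb R_+^{\mathcal P}:\Delta f\in Y\}.\tag{3.1}$$
Here $Y$ is a nonempty rational polytope whose points are flows of value $d_i$ in each $G_i$. By flow decomposition, $\Delta\Psi=Y$. Section 5.1 shows that multi-class equilibria with affine travel times have this form. The following converse is used for the lower bounds.

**Lemma 3.1.** *Suppose that, for each $i$, all routes of $G_i$ have the same number of links. Let totals $\bar x_a\in[0,1]$ be prescribed on a set $S$ of links, and suppose some feasible flow attains them. Define the travel times $c_a(x_a)=2+x_a-\bar x_a$ for $a\in S$, and $c_a=2$ otherwise. Then the Wardrop equilibria are exactly the feasible flows that attain these totals.*

*Proof.* The equilibria minimise the Beckmann function $\sum_a\int_0^{x_a}c_a$. Since $\sum_ax_a$ is constant, this function equals a constant plus $\frac12\sum_{a\in S}(x_a-\bar x_a)^2$. □

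### 3.2. Upper-Level Criteria.

A route is *usable* if it carries positive flow in some $f\in\Psi$. Let $\chi_i>0$ be rational policy weights, and write $\chi_p$ for the weight of the class of $p$. Let $Q$ be a rational convex quadratic function on $\mathbb R^E$. The *selected equilibrium* $f^*$ is the unique solution of
$$\min_{f\in\Psi}\ \Phi(f),\qquad \Phi(f)=\sum_{p\text{ usable}}\chi_p\,\varphi(f_p)+Q(\Delta f).\tag{3.2}$$
Restricting the sum to usable routes matters only when $\varphi(0)=+\infty$.

The input consists of $(G_i,d_i,\chi_i)_i$, $Y$ and $Q$. The routes are not listed. Since the demands are fixed, adding an affine function to $\varphi$ does not change $f^*$.

**Remark 3.2.** The bound on total demand means that the criterion is applied to flow shares. When $Q=0$, this is no restriction for powers, for $s\log s$ or for $-\log s$, whose selections commute with scaling.

## 4. Proposed Algorithm and Complexity Analysis

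**Assumption A.** The criterion $\varphi$ is regular, steep and computable. It is normalised so that $\varphi(1)=\varphi'(1)=0$.

Under this assumption there are constants $c_0,C_0>0$ with $\varphi''\ge c_0$ and $|\varphi'(s)|\le C_0s^{-\alpha}$ on $(0,1]$. For $u\ge0$, define
$$h(u)=(\varphi')^{-1}(-u)\in(0,1],\qquad H(u)=\min_{0<s\le1}\{\varphi(s)+us\}=\int_0^uh.$$
The minimum is attained at $s=h(u)$. For link lengths $\ell\in\mathbb R_+^E$, write $\ell(p)=\sum_{e\in p}\ell_e$ and
$$D(\ell)=\sum_{p}\chi_p\,H\!\big(\ell(p)/\chi_p\big)+\min_{y\in Y}\{Q(y)-\langle\ell,y\rangle\}.\tag{4.1}$$

**Algorithm 4.1.**

*Initialization:* Read the instance and the precision $b$.

*Step 1.* For each $e\in E$, find a vertex of $Y$ maximising $y_e$. Let $y^0$ be the average of these vertices. Delete every $e$ with $y^0_e=0$, and put $\eta=\prod_ey_e^0$ over the remaining links.

*Step 2.* Compute a bound $\Lambda_Q$ for $|\langle\nabla Q(y),y'-y\rangle|$ over $y,y'\in[0,1]^E$, and an integer
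$$R\ge\frac2\eta\Big(\Lambda_Q+C_0(2/\eta)^{\alpha}\max_i\chi_i\Big),$$
both of polynomial size.

*Step 3.* Find $\ell\in[0,R]^E$ that maximises $D$ to within $c_02^{-2b-m-1}\min_i\chi_i$. Use Lemma 2.2, and evaluate $D$ by Lemmas 2.3 and 4.3.

*Step 4.* Return $\ell$. It represents the route flow $\hat f_p=h(\ell(p)/\chi_p)$, with $\hat f_p=0$ on deleted routes.

### 4.1. Complexity Analysis.

In this subsection Assumption A holds, and $E$ and $\mathcal P$ refer to the networks left after Step 1.

**Lemma 4.2.** *There are $\kappa\in(0,1)$ and $C>0$ such that, for every $u\ge0$, both $h$ and $H$ extend holomorphically to the disc $|z-u|<\kappa(1+u)$, with modulus at most $C(1+u)$. Both functions can be evaluated at rational points to $b$ bits in polynomial time.*

*Proof.* Put $G(\xi)=-\varphi'(e^{-\xi})$, so that $h=\exp(-G^{-1})$. For large $\xi$,
$$G'(\xi)=e^{(\alpha-1)\xi}\,\omega(e^{-\xi/k}).$$
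Hence $G$ extends holomorphically to a half-plane $\operatorname{Re}\xi>\xi_0>0$ on which $|\omega(e^{-\xi/k})/\omega(0)-1|\le1/10$.

Let $\xi_1\ge2\xi_0+2$ be real. Put $\varrho=\xi_1/2$ if $\alpha=1$, and $\varrho=\min\{1,1/(10(\alpha-1))\}$ if $\alpha>1$. On the disc $|\xi-\xi_1|\le\varrho$,
$$|G'(\xi)/G'(\xi_1)-1|\le\tfrac12 .$$
So $G$ is injective on this disc, and its image contains the disc of radius $\varrho G'(\xi_1)/2$ about $u=G(\xi_1)$.

The quantities $\varrho G'(\xi_1)$ and $1+u$ are both of order $\xi_1$ if $\alpha=1$, and both of order $e^{(\alpha-1)\xi_1}$ if $\alpha>1$. Also $\operatorname{Re}G^{-1}>0$ on the image, so $|h|\le1$ there. This proves the claim for $h$ when $u$ is large. For bounded $u$ it follows from the inverse function theorem and compactness. Integration gives the claim for $H$.

Since $\varphi''\ge c_0$, bisection evaluates $h$. To evaluate $H(u)$, cover $[0,u]$ by $O(\log(2+u))$ intervals $[2^j-1,2^{j+1}-1]$. On each one, approximate $h$ by Lemma 2.4 with $\gamma=\kappa$, and integrate the polynomial. □

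The next lemma replaces the product form of entropy.

**Lemma 4.3.** *Let $\psi\in\{h,H\}$. Given an acyclic network with an origin and a destination, rational lengths $\ell\ge0$ and a set $J$ of links, the sum of $\psi(\ell(p))$ over all routes containing $J$ can be computed to $b$ bits in polynomial time.*

*Proof.* Delete the links that lie on no route, let $m$ be the number that remain, and fix a topological order. A route contains a link $e$ with tail $v$ exactly when it avoids every other link leading from a vertex not later than $v$ to a vertex later than $v$. Thus links can be made compulsory by deleting other links.

Sort the links by length, breaking ties arbitrarily. Let $\mathcal P_e$ consist of the routes containing $J$ whose highest-ranked link is $e$. These $m$ sets partition the routes to be summed, and each is the route set of a subnetwork. Every $p\in\mathcal P_e$ satisfies
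$$\ell(p)\in I_e=[\ell_e,(m+1)\ell_e].$$

If $\ell_e=0$, take $P_e$ to be the constant $\psi(0)$. Otherwise Lemma 4.2 shows that $\psi$ is holomorphic within distance $(\kappa/m)|I_e|$ of $I_e$, with modulus at most $C(1+(m+1)\ell_e)$. By Lemma 2.4, a rational polynomial $P_e$ within $2^{-b-m}$ of $\psi$ on $I_e$ can be found in polynomial time. There are at most $2^m$ routes, so it suffices to compute $\sum_e\sum_{p\in\mathcal P_e}P_e(\ell(p))$.

In the subnetwork for $\mathcal P_e$, let $M_j(v)$ be the sum of the $j$-th powers of the lengths of all paths from the origin to $v$. At the origin, $M_0=1$ and $M_j=0$ for $j>0$. At any other vertex,
$$M_j(v)=\sum_{a=(v',v)}\ \sum_{i=0}^j\binom ji\,\ell_a^{\,j-i}M_i(v').$$
This recursion is carried out exactly for $j\le\deg P_e$, with rational numbers of polynomial size. The values at the destination give the required sum. □

**Lemma 4.4.** *All remaining routes are usable, and $f^*_p>0$ for each of them. Moreover, there is $\ell^*\in[0,R]^E$ with $\ell^*(p)=-\chi_p\varphi'(f_p^*)$ for all $p\in\mathcal P$.*

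*Proof.* Decompose $y^0$ by splitting each class at each vertex in proportion to its outgoing flows. This gives $f^0\in\Psi$. All flows are at most one, so $f^0_p\ge\prod_{e\in p}y_e^0\ge\eta$ for every $p$. If some $f_p^*$ were zero, steepness would make a small move towards $f^0$ decrease $\Phi$. Hence $f^*>0$.

Put $u_p=-\chi_p\varphi'(f_p^*)\ge0$. First-order optimality in the direction $f^0-f^*$ gives
$$\sum_pu_p(f_p^0-f_p^*)\le\Lambda_Q.$$
A term is negative only if $f_p^*>f_p^0\ge\eta$, and then $u_p\le C_0\eta^{-\alpha}\max_i\chi_i$. Since $\sum_pf_p^*\le1$, every term is therefore at most $\Lambda_Q+C_0\eta^{-\alpha}\max_i\chi_i$. If $f_p^*\le\eta/2$, this yields $u_p\le R$. If $f_p^*>\eta/2$, the same bound follows from $|\varphi'(s)|\le C_0s^{-\alpha}$.

Because $f^*>0$, small moves in $\ker\Delta$ are feasible in both directions, and they leave $Q(\Delta f)$ unchanged. Thus $u\perp\ker\Delta$. It follows that $u_p=\tilde\ell(p)$ for some $\tilde\ell\in\mathbb R^E$, possibly with negative entries.

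In each class, let $\pi(v)$ be the shortest $\tilde\ell$-distance from the origin to $v$. Replace the length of each link $e=(v',v)$ by $\tilde\ell_e+\pi(v')-\pi(v)\ge0$. Then add the distance to the destination, which is $\min_pu_p\ge0$ over that class, to every link leaving the origin. The resulting $\ell^*$ is nonnegative and gives each route the length $u_p$. Every link lies on a route, so $\ell_e^*\le R$. □

**Lemma 4.5.** *The equality $D(\ell^*)=\Phi(f^*)$ holds. For every $\ell\ge0$, the flow $\hat f_p=h(\ell(p)/\chi_p)$ satisfies*
$$\tfrac12c_0\big(\min_i\chi_i\big)\|\hat f-f^*\|_2^2\le\Phi(f^*)-D(\ell).\tag{4.2}$$

*Proof.* Take $y=y^*:=\Delta f^*$ in (4.1), and put $t_p=\ell(p)/\chi_p$. Then
$$\Phi(f^*)-D(\ell)\ge\sum_p\chi_p\big[\varphi(f_p^*)+t_pf_p^*-H(t_p)\big].\tag{4.3}$$
The function $s\mapsto\varphi(s)+t_ps$ is $c_0$-strongly convex, with minimum $H(t_p)$ at $\hat f_p$. This gives (4.2).

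For $\ell=\ell^*$, every bracket in (4.3) vanishes. Since $\Delta\Psi=Y$, first-order optimality of $f^*$ says that $\langle\nabla Q(y^*)-\ell^*,y-y^*\rangle\ge0$ for all $y\in Y$. So $y^*$ attains the minimum in (4.1), and (4.3) is an equality. □

**Theorem 4.6.** *Under Assumption A, Algorithm 4.1 runs in time polynomial in $b$ and the size of the instance, and*
$$\sum_p|\hat f_p-f_p^*|\le2^{-b}.$$
*In particular, the selected flow on any given route, and the selected flow of any class through any given set of links, can be computed to $b$ bits in polynomial time.*

*Proof.* The numbers $\eta$ and $R$ have polynomial size. The function $D$ is concave, and it is $(2^m+1)$-Lipschitz in the $\ell_1$ norm because $0\le h\le1$. Lemma 4.3, applied to each class with the lengths $\ell/\chi_i$, evaluates the first term of (4.1). Lemma 2.3 evaluates the second. Hence Step 3 takes polynomial time.

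By Lemmas 4.4 and 4.5, the maximum of $D$ on $[0,R]^E$ is $\Phi(f^*)$. Inequality (4.2) then gives $\|\hat f-f^*\|_2^2\le2^{-2b-m}$, and the Cauchy–Schwarz inequality gives the stated bound. For the last assertion, run the algorithm with precision $b+1$ and apply Lemma 4.3 with $\psi=h$. □

### 4.2. Lower Bounds.

The lower bounds need neither analyticity nor computability of $\varphi$. They hold with $\chi_i=1$ and $Q=0$.

**Assumption B.** The criterion $\varphi$ is continuous and strictly convex on $[0,1]$, and
$$\varphi(s)=a_0+a_1s+a_2s^q+O(s^{q+\delta})\quad\text{as }s\to0,$$
where $a_2>0$, $\delta>0$ and $q>1$ is rational.

A regular criterion that is not steep satisfies this with $q=2-\alpha$. Every strongly convex $C^3$ function on $[0,1]$ satisfies it with $q=2$.

Subtracting the affine part and rescaling does not change $f^*$. It may therefore be assumed that
$$\varphi\ge0,\qquad|\varphi(s)-s^q|\le Cs^{q+\delta}\quad\text{on }[0,1].\tag{4.4}$$
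Let $Z$ be the function of Lemma 2.6 with $r=q/(q-1)$.

A *chain* of length $n$ consists of $n$ pairs of parallel links in series, the links of each pair being labelled $0$ and $1$. Its routes are the vectors $s\in\{0,1\}^n$.

**Theorem 4.7.** *Under Assumption B, it is #P-hard to compute the selected flow on a given route to $b$ bits, with $b$ given in unary. This holds for one class on a chain with strictly increasing affine travel times.*

*Proof.* Let $K=\{(d,x):0\le x_j\le d\le1\}$. Here $d$ is the demand and $x_j$ is the flow on link $1$ of pair $j$. By Lemma 3.1, each rational point of $K$ with $d>0$ describes an instance. Let $V(d,x)$ be the minimum of $\sum_sf_s^q$ over route flows with these totals, and let $g$ be the minimiser.

The function $V$ is convex. It is also $q(2n+1)$-Lipschitz in the $\ell_1$ norm. To see this, rescale a route flow to the new demand, and then correct the $n$ totals one at a time by moving flow within a pair.

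*The oracle computes $g$.* Let $f$ be the selected equilibrium for the data $(\varepsilon d,\varepsilon x)$, where $0<\varepsilon\le1$. Comparing $f$ with $\varepsilon g$ and using (4.4) gives
$$\sum_s(f_s/\varepsilon)^q\le V(d,x)+2C\varepsilon^\delta.$$
By Lemma 2.5, $\|f/\varepsilon-g\|_\infty=O(\varepsilon^{\delta/\bar q})$. Thus any coordinate of $g$ can be computed to any number of bits in polynomial oracle time.

*These coordinates determine $V$.* Relabel the links so that $x_j\le d/2$, and discard the pairs with $x_j=0$. The optimality conditions give
$$g_s^{\,q-1}=(\lambda_0+\lambda\cdot s)_+$$
for some multipliers $\lambda_0$ and $\lambda$.

Suppose $\lambda_j>0$. Changing $s_j$ from $0$ to $1$ would then never decrease $g_s$, and would increase it for some $s$. This would give $x_j>d/2$. Hence $\lambda\le0$.

Since $x_j>0$, some route with $s_j=1$ is used. As $\lambda\le0$, the zero vector and the unit vector $e_j$ are then used too. Therefore $\lambda_0=g_0^{q-1}$ and $\lambda_0+\lambda_j=g_{e_j}^{q-1}$, and
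$$V(d,x)=\lambda_0d+\lambda\cdot x=g_0^{\,q-1}\Big(d-\sum_jx_j\Big)+\sum_jx_j\,g_{e_j}^{\,q-1}.$$
So $V$ can be evaluated to any number of bits in polynomial oracle time.

*The function $V$ determines $Z$.* Choose a rational $\mu>0$ of polynomial size with $2^n(\mu T)^{r-1}\le1$. The expression
$$\sum_s\big[q\mu(T-w\cdot s)f_s-f_s^q\big]$$
is maximised over $f\ge0$ by $f_s=(\mu(T-w\cdot s))_+^{r-1}$, which has total mass at most one. Hence
$$\max_{(d,x)\in K}\{q\mu(Td-w\cdot x)-V(d,x)\}=(q-1)\mu^r Z(w,T).$$
Lemma 2.2 computes the left-hand side to any number of bits, and Lemma 2.6 completes the proof. □

With two classes, the hardness no longer depends on asking for many digits.

**Theorem 4.8.** *Under Assumption B, it is #P-hard to compute the selected flow of a given class on a given link to within $1/200$. This holds for two classes of demand $1/2$, each confined to its own acyclic subnetwork, with link travel times that are common to the classes and are affine of slope $0$ or $1$.*

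*Proof.* Fix $w$ and $T$, with $n\ge2$, and put $\zeta=1/(1+Z(w,T))$. Suppose it is known that
$$\zeta\in[\theta,\theta+\sigma]\subset[0,1],$$
where $\theta$ is dyadic and $\sigma$ is a power of $1/2$. It will be shown that one oracle call halves this interval. Since $Z\le2^nT^r$, polynomially many calls starting from $[0,1]$ then determine $Z$ as accurately as Lemma 2.6 requires.

*The core.* Class 1 has a *core* consisting of two parallel branches. One is a single link followed by a chain of length $n$, with route flows $f_s$. The other is a single probe link, with flow $f_\circ$. The quantities $y_0=\sum_sf_s$, $y_j=\sum_{s:s_j=1}f_s$ and $f_\circ$ are link flows.

For a small power $\varepsilon$ of $1/2$, the rest of the network will enforce
$$Ty_0+f_\circ=\varepsilon+\sum_{j=1}^nw_jy_j.\tag{4.5}$$
By the optimality conditions, the nonnegative solution of (4.5) that minimises $f_\circ^q+\sum_sf_s^q$ is
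$$f^0_s=\varepsilon\zeta\,(T-w\cdot s)_+^{\,r-1},\qquad f^0_\circ=\varepsilon\zeta.\tag{4.6}$$
Its total mass is at most $\varepsilon$, because the numbers $T-w\cdot s$ are integers.

*Adders and copies.* An *adder* is a branch of class 1 made of two parallel input links followed by one output link. Its output flow is the sum of its input flows.

A *group* is a set of class-1 links through which a single path of class 2 runs, the links being joined by new connectors. Different groups are disjoint. Prescribe a total $\bar x_a$ on each link of a group. If the class-2 path carries flow $z$, then class 1 must carry $\bar x_a-z$ on link $a$. A group therefore equalises class-1 flows up to chosen offsets. Links to be shared are first subdivided, so that they are vertex-disjoint.

*Enforcing (4.5).* Form $Ty_0+f_\circ$ and $\sum_jw_jy_j$ by repeated doubling and addition, using polynomially many adders. Put
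$$\Omega=1+T+\sum_jw_j,\qquad B=2\Omega\varepsilon.$$
For each input quantity and each intermediate quantity, make one group from the link that produces it and the input links that consume it. Prescribe the total $B$ on all these links. Put the two final output links in one further group, with totals $B+\varepsilon$ and $B$ respectively. This enforces (4.5).

Let $\nu$ be the number of groups so far. Require $\varepsilon\le1/32$ and $\nu B\le1/8$.

*Magnifying the probe.* Define $k\ge1$ by $2^k\varepsilon\sigma=1/16$, and add $k$ further adders. Place both inputs of the first in the group of the probe, with totals $B-\varepsilon\theta$. For $1\le j\le k$, make a group from the output of adder $j$ and, if $j<k$, both inputs of adder $j+1$. Give its links the total $2^j\varepsilon\sigma$. The class-1 flow on the last output link is then
$$u=2^k(f_\circ-\varepsilon\theta)=\frac{f_\circ/\varepsilon-\theta}{16\sigma}.\tag{4.7}$$

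*Completing the network.* Class 1 may use the core. Alternatively it may cross a private chain of length $M$ and then take any one adder or a private slack link. Class 2 crosses its own private chain of length $M$ and then takes any one group path or a private slack link. Subdivide private links so that all routes of a class have equally many links. Totals are prescribed only on the links in groups.

The core flow (4.6) extends to a feasible flow $f^0$ with the prescribed totals. Indeed, all quantities formed for (4.5) lie in $[0,B/2]$. The output of magnifying adder $j$ lies in $[0,2^j\varepsilon\sigma]$, because $\zeta\in[\theta,\theta+\sigma]$. So every group path receives a nonnegative flow. Each class needs less than $1/2$ in all, and its slack link takes the remainder. Spread the flow of $f^0$ uniformly over the two private chains.

By Lemma 3.1, the flows with the prescribed totals are exactly the equilibria for travel times of the stated form. Every equilibrium satisfies (4.5) and (4.7), as well as $y_0\le B$ and $f_\circ\le B$.

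*The selected core is close to (4.6).* Every route outside the core carries at most $2^{-M}$ in $f^0$. By (4.4), these routes contribute at most $(1+C)2^{-M(q-1)}$ to $\Phi(f^0)$. Let $f^*$ be the selected equilibrium. Since $\varphi\ge0$ and $\Phi(f^*)\le\Phi(f^0)$, (4.4) gives
$$\sum_{\rm core}(f^*_p)^q-\sum_{\rm core}(f_p^0)^q\le2C(2B)^{q+\delta}+(1+C)2^{-M(q-1)}.$$
Divide the core flows by $B$ and apply Lemma 2.5. This yields
$$c_q\left|\frac{f_\circ^*-\varepsilon\zeta}{B}\right|^{\bar q}\le2^{q+\delta+1}CB^\delta+(1+C)2^{-M(q-1)}B^{-q}.$$
First choose $\log(1/\varepsilon)$, and then $M$, polynomially large in the sizes of $w$, $T$ and $\sigma$. One obtains
$$|f^*_\circ-\varepsilon\zeta|\le\frac{B\sigma}{100\Omega}=\frac{\varepsilon\sigma}{50}.$$

By (4.7), an estimate of $u$ to within $1/200$ now gives $(\zeta-\theta)/\sigma$ to within $16/200+1/50=1/10$. Any subinterval of $[0,1]$ of length at most $1/5$ lies in one of $[0,\frac12]$, $[\frac14,\frac34]$ and $[\frac12,1]$. The interval containing $\zeta$ is therefore halved, as claimed. □

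**Theorem 4.9 (Dichotomy).** *Let $\varphi$ be regular and computable. The following are equivalent:*

*(i) $\varphi'(0+)=-\infty$;*

*(ii) in every instance of (3.2), the selected equilibrium uses every usable route.*

*If they hold, selected route flows and class link flows can be computed to $b$ bits in time polynomial in $b$ and the size of the instance. If they fail, computing a selected class link flow to within $1/200$ is #P-hard.*

*Proof.* Lemma 4.4 shows that (i) implies (ii). Suppose (i) fails. On the chain of length two, take $d=1$ and $x_1=x_2=x<1/2$. The equilibria are
$$(f_{00},f_{01},f_{10},f_{11})=(1-2x+z,\ x-z,\ x-z,\ z),\qquad0\le z\le x.\tag{4.8}$$
The derivative of $\Phi$ at $z=0$ is $\varphi'(1-2x)+\varphi'(0+)-2\varphi'(x)$. As $x\to0$, it tends to $\varphi'(1)-\varphi'(0+)>0$. So for small $x$ the usable route $11$ receives no flow, and (ii) fails.

The remaining assertions are Theorems 4.6 and 4.8. □

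## 5. Applications

### 5.1. Multi-Class Equilibria with Affine Travel Times.

Consider a directed network, not necessarily acyclic, with travel times $c_a(x_a)=\alpha_ax_a+\beta_a$, where $\alpha_a\ge0$ and $\beta_a>0$. Class $i$ has a value of time $v_i>0$ and a set of permitted links containing a route. It pays $v_ic_a(x_a)+\tau_a^i$ on link $a$, where $\tau_a^i\ge0$. All data are rational, and total demand is at most one.

**Theorem 5.1.** *Under Assumption A, the conclusions of Theorem 4.6 hold for the selection (3.2) among all Wardrop equilibria of this model, in time polynomial in $b$ and the size of the network data.*

*Proof.* The equilibrium class link flows minimise the convex quadratic function
$$\sum_a\int_0^{x_a}c_a+\sum_{i,a}\tau_a^iy_a^i/v_i.$$
Compute a minimiser, with totals $\bar x$, by Lemma 2.3. All equilibria have the totals $\bar x_a$ on the links with $\alpha_a>0$, and hence the same link costs.

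Let $G_i$ consist of the links lying on a cheapest route of class $i$ at these costs. It is acyclic because the costs are positive, and all its routes are cheapest. The equilibria are exactly the flows on these subnetworks with $x_a=\bar x_a$ whenever $\alpha_a>0$. This has the form (3.1), so Theorem 4.6 applies. □

### 5.2. The Bilevel Split Traffic Model.

Consider the static model of [2, §6.1] with one origin–destination pair and total demand $d$. Class flows are the multiples $T_if=(d_i/d)f$ of a common route flow. The main upper-level operator is
$$F(f)=\operatorname{MSC}(f)+\rho_0f,$$
where $\operatorname{MSC}$ is the gradient of total travel time and $\rho_0>0$. The class operators are rescaled versions of the same form. Travel times are of Bureau of Public Roads (BPR) type.

**Theorem 5.2.** *The solution of this model is the Wardrop equilibrium of least Euclidean norm. When the input is the network rather than a list of routes, it is #P-hard to compute a given coordinate of the solution to $b$ bits, with $b$ in unary. This holds already on chains in which some pairs may be reduced to one link.*

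*Proof.* The lower-level solution set of class $i$ is $(d_i/d)\Psi$, where $\Psi$ is the set of Wardrop equilibria. Total travel time is constant on the convex set $\Psi$, so its gradient is orthogonal to $\Psi-\Psi$. Each upper-level inequality therefore reduces to $\langle f^*,f-f^*\rangle\ge0$ for all $f\in\Psi$. This is (3.2) with $\varphi(s)=s^2$.

The instances in Theorem 4.7 can be realised with BPR times. Delete the links of zero flow, give the others a common free-flow time, and set each capacity equal to the prescribed flow. □

This result concerns the cost of a solution in terms of network size. It does not conflict with convergence of an iteration in $\mathbb R^{\mathcal P}$. It shows that, unless #P problems are solvable in polynomial time, no reformulation in link variables can solve this model to high precision in polynomial time.

## 6. Examples

Table 1 applies Theorem 4.9 to standard criteria. The exponent $q$ is rational.

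**Table 1.** Complexity of route-flow selection.

| $\varphi(s)$ | Description | $\alpha$ | Complexity |
|---|---|---|---|
| $s^q$, $q>1$ | least $\ell_q$ norm | $2-q$ | #P-hard |
| $e^s$ | exponential penalty | $0$ | #P-hard |
| $s\log s$ | Shannon entropy | $1$ | polynomial |
| $s\log s+s^2$ | entropy with quadratic penalty | $1$ | polynomial |
| $s\log s-(1+s)\log(1+s)$ | Bose–Einstein entropy | $1$ | polynomial |
| $-s^q$, $0<q<1$ | Tsallis entropy | $2-q$ | polynomial |
| $-\log s$ | analytic centre | $2$ | polynomial |
| $s^q$, $q<0$ | inverse-power barrier | $2-q$ | polynomial |

In the power family, Shannon entropy is the last tractable member.

The tractable criteria do select different equilibria. In (4.8) with $x=1/5$, the least-norm rule gives $z=0$. Shannon entropy gives $z=1/25$. The analytic centre solves $100z^2+35z-3=0$, so $z=(\sqrt{97}-7)/40\approx0.071$.

## 7. Conclusion

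For regular, computable criteria and polyhedral equilibrium sets with total demand at most one, the complexity of bilevel route-flow selection is decided by the slope of the criterion at zero. A finite slope makes route flows vanish beyond a length threshold, and sums over that threshold encode counting problems. An infinite slope makes the flow an analytic function of route length, which can be summed efficiently. The smooth, strongly convex separable criteria favoured by convergence theory are thus on the hard side. Many criteria other than entropy are on the easy side.

Three questions remain open. No classification is claimed for arbitrary strictly convex criteria. The single-class lower bound requires high precision, so coarse approximation may be easier in that case. Finally, Algorithm 4.1 relies on the ellipsoid method and has not been implemented, and a practical version of Lemma 4.3 would be valuable.
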